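# Sign Patterns and the Limits of Width Measures for Answer-Set Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a disjunctive logic program has an answer set is $\Sigma_2^P$-complete, but it is fixed-parameter tractable (FPT) in the clique-width of the signed incidence graph. We ask how much further any width measure can go that evaluates the cuts of a decomposition. We classify all such measures that satisfy three mild axioms, assuming that a decomposition is part of the input. The complexity depends only on which of 18 patterns of signs the measure allows to grow across a cut. The problem is either FPT, or W[1]-hard and in XP, or NP-complete at fixed width, or $\Sigma_2^P$-complete at fixed width. Unless FPT = W[1], signed clique-width is the most general of these measures that yields FPT. Polynomial time reaches further. We introduce reduct-width, which is bounded on some classes of programs of unbounded unsigned clique-width, and give a dynamic programming algorithm for it. Unless P = NP, it is the most general of these measures that yields polynomial time at every fixed width.

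## 1 Introduction

In Answer Set Programming (ASP) [5, 11], a search problem is described by rules, and its solutions are the answer sets of the resulting program. When heads may be disjunctive, the existence of an answer set is $\Sigma_2^P$-complete [9]. Restrictions on the arity of rules have been classified completely [22]. Restrictions on how the rules are connected have instead been examined one parameter at a time.

The best known parameter of this kind is the treewidth of the incidence graph, for which ASP is FPT [12, 14]. Bliem, Ordyniak and Woltran [2] gave an FPT algorithm for the more general *signed* clique-width. Here every edge records whether an atom occurs in the head, the positive body or the negative body of a rule. They also proved W[1]-hardness for three of the four ways of merging these signs. They left open whether merging head and negative body preserves FPT, and whether unsigned clique-width gives an XP algorithm, as it does for SAT [20].

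Later work showed that the double-exponential dependence on clique-width is unavoidable under the Exponential Time Hypothesis [13]. Formulas with one quantifier alternation turned out to be NP-hard at constant unsigned clique-width [15] (see also [6]). SAT, in contrast, is polynomial even on decompositions of bounded mim-width [19].

Treewidth, clique-width and mim-width can all be described in the same way: split the graph recursively and evaluate each cut. Eiben et al. [8] showed that, for unsigned graphs, a large family of such measures is governed by a few unavoidable subgraphs of the cuts. With three signs there are many more possibilities, and merging signs produces only a few of them. This suggests a question that, to our knowledge, has not been considered: *which arrangements of signs may cross a cut without making ASP hard?* In particular, is signed clique-width the limit of fixed-parameter tractability, and what is the limit of polynomial time?

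This paper makes three contributions, all for the setting in which a decomposition is given. First, we determine the complexity of ASP for every *cut measure*, a notion defined by three axioms (Theorem 1). There are four cases, distinguished by 18 explicit patterns.

Second, we introduce *reduct-width* and give an algorithm that is polynomial for each fixed value of it (Theorem 3). It applies to classes of programs whose incidence graphs have unbounded clique-width even without signs.

Third, under standard complexity assumptions, we identify the most general cut measure that yields FPT, XP and NP, respectively (Corollary 1). As special cases of the classification, both questions of [2] have negative answers unless P = NP.

## 2 Preliminaries

**Parameterized Complexity.** We follow [7]. A problem with parameter $k$ and input size $s$ is FPT if it can be solved in time $f(k)s^{O(1)}$, and in XP if it can be solved in time $f(k)s^{f(k)}$, for a computable $f$. We write $[m]$ for $\{1,\dots,m\}$.

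**Answer Set Programming.** A program $\Pi$ has a set $A$ of atoms and a set $R$ of rules, and we put $|\Pi|=|A|+|R|$. A rule $r$ has a head $h(r)$, a positive body $p(r)$ and a negative body $n(r)$, which are pairwise disjoint sets of atoms.

Let $N\subseteq M\subseteq A$ and $X\subseteq A$. The pair $(M,N)$ *fails $r$ on $X$* if
$$p(r)\cap X\subseteq N,\qquad h(r)\cap X\cap N=\emptyset,\qquad n(r)\cap X\cap M=\emptyset .$$
This depends only on $M\cap X$ and $N\cap X$. The pair *fails $r$* if it fails $r$ on $A$, or equivalently on both $X$ and $A\setminus X$.

Thus $M$ is a model of $\Pi$ iff $(M,M)$ fails no rule, and $N$ is a model of the reduct $\Pi^M$ iff $(M,N)$ fails no rule. The usual definition [11] now reads:

> $M$ is an *answer set* iff $(M,M)$ fails no rule and $(M,N)$ fails some rule for every $N\subsetneq M$.

A program is *consistent* if it has an answer set.

**Graphs and Matrices of Programs.** The *incidence graph* $\mathrm{INC}(\Pi)$ joins each rule to the atoms occurring in it. In $\mathrm{SINC}(\Pi)$, each edge carries its sign $h$, $p$ or $n$. In $\mathrm{SINC}_L(\Pi)$, the signs in $L\subseteq\{h,p,n\}$ are identified. A *$k$-expression* builds such a graph from single vertices with labels in $[k]$. Its operations are disjoint union, relabeling, and inserting all edges of one sign between two labels. The *clique-width* is the least possible $k$.

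A *sign matrix* has entries in $\{0,h,p,n\}$. It is *negation-free* if no entry is $n$. We identify matrices that differ by permutations of rows and columns. The matrix $S_\Pi$ has a row for each rule and a column for each atom. It records the signs, with $0$ for non-occurrence. Its submatrix with rows $Y$ and columns $X$ is $S_\Pi[Y,X]$.

**Decompositions.** A *decomposition* of $\Pi$ is a rooted binary tree whose leaves are the atoms and rules. For a node $t$, let $A_t$ and $R_t$ be the atoms and rules in its subtree, and let $\bar A_t=A\setminus A_t$ and $\bar R_t=R\setminus R_t$. The *cut matrices* of $t$ are $S_\Pi[\bar R_t,A_t]$ and $S_\Pi[R_t,\bar A_t]$. Their nonzero entries are the *crossing edges* of $t$.

We use two known algorithmic results.

**Proposition 1** ([2, Theorems 3 and 4], building on [10]). *Given a $k$-expression for $\mathrm{SINC}(\Pi)$, the existence of a model can be decided in time $2^{O(k)}|\Pi|^{O(1)}$, and consistency is FPT in $k$.*

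**Proposition 2** ([19]). *Suppose we are given a decomposition in which, for every node, the graph of crossing edges has no induced matching with more than $k\ge1$ edges. Then the existence of a model can be decided in time $|\Pi|^{O(k)}$.*

## 3 Cut Measures

**Definition 1.** A *cut measure* is a computable function $\mu$ from sign matrices to $\mathbb N$ with the following properties.

1. If $S'$ is a submatrix of $S$, then $\mu(S')\le\mu(S)$.
2. There is a computable function $g$ such that $\mu(S)\le g(x)$ whenever splitting the rows, or the columns, of $S$ gives two matrices of measure at most $x$.
3. $\mu$ is bounded on zero matrices, on single rows and on single columns.

The *$\mu$-width* of a decomposition is the largest measure of its cut matrices. In the problem $\mathrm{ASP}[\mu]$ we are given a program, a parameter $k$, and a decomposition promised to have $\mu$-width at most $k$. The question is whether the program is consistent.

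**Example 1.** The following are cut measures, all with $g(x)=(x+1)^2$.

- The size of a largest matching among the nonzero entries. Its width is equivalent to incidence treewidth [23].
- The size of a largest induced matching. Its width is within a factor of two of mim-width [23].
- The rank over a finite field, after substituting arbitrary field elements for $h,p,n$.
- The maximum $\delta(S)$ of the numbers of distinct rows and of distinct columns. We write $\delta_L(S)$ for this number after the signs in $L$ are identified. These measures correspond to the clique-widths of $\mathrm{SINC}(\Pi)$ and $\mathrm{SINC}_L(\Pi)$ (Lemma 4 below).

**Definition 2.** Let $\alpha\ne\beta$ belong to $\{0,h,p,n\}$. The *diagonal* $D_{\alpha\beta}(m)$ is the $m\times m$ matrix with $\beta$ on the main diagonal and $\alpha$ elsewhere. The *triangle* $T_{\alpha\beta}(m)$ has $\beta$ strictly above the main diagonal and $\alpha$ elsewhere. The sequences $D_{\alpha\beta}$ and $T_{\alpha\beta}$ are called *patterns*. A cut measure $\mu$ *tolerates* a pattern $P$ if $\mu(P(m))$ is bounded independently of $m$.

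Since $T_{\alpha\beta}(m)$ is a submatrix of $T_{\beta\alpha}(m+1)$, we count these two triangles as one pattern. This leaves twelve diagonals and six triangles, which we divide into three groups:

$$\begin{aligned}
\mathcal P_{W}&=\{D_{n0},\,D_{nh},\,D_{np},\,D_{pn},\,T_{n0},\,T_{nh},\,T_{np}\},\\
\mathcal P_{NP}&=\{D_{0n},\,D_{hn},\,D_{h0},\,D_{hp},\,D_{p0},\,D_{ph},\,T_{h0},\,T_{p0},\,T_{hp}\},\\
\mathcal P_{\Sigma}&=\{D_{0h},\,D_{0p}\}.
\end{aligned}$$

**Theorem 1.** *Let $\mu$ be a cut measure.*

1. *If $\mu$ tolerates no pattern, then $\mathrm{ASP}[\mu]$ is FPT.*
2. *If $\mu$ tolerates some pattern, but only patterns of $\mathcal P_W$, then $\mathrm{ASP}[\mu]$ is in XP and W[1]-hard.*
3. *If $\mu$ tolerates a pattern of $\mathcal P_{NP}$ and none of $\mathcal P_\Sigma$, then $\mathrm{ASP}[\mu]$ is in NP for every fixed $k$ and NP-hard for some fixed $k$.*
4. *If $\mu$ tolerates a pattern of $\mathcal P_\Sigma$, then $\mathrm{ASP}[\mu]$ is $\Sigma_2^P$-complete for some fixed $k$.*

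The lower bounds are proved next and the upper bounds in Section 4.

### Hardness Results

All we know about $\mu$ is that it tolerates one pattern $P$. We therefore construct programs that are tree-like except for a few copies of $P$.

A *$P$-block* of $\Pi$ is a submatrix $S_\Pi[Y,X]$ equal to $P(m)$ for some $m$. Given a list of blocks, the *skeleton* is $\mathrm{INC}(\Pi)$ without the edges inside these blocks.

**Lemma 1.** *Let $\mu$ tolerate $P$. There is a computable $f$ with the following property. Given a program with $q$ $P$-blocks whose skeleton has treewidth at most 5, one can compute in polynomial time a decomposition of $\mu$-width at most $f(q)$.*

*Proof.* Compute a rooted tree decomposition of the skeleton of width at most 5 [3]. Attach every atom and rule as a new leaf to the topmost node whose bag contains it. Make the tree binary by duplicating nodes, and remove superfluous nodes. For every node of the resulting decomposition, the crossing edges of the skeleton are covered by a set $Z$ of at most six vertices, namely a bag or a single leaf.

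Let the blocks be $S_\Pi[Y_i,X_i]$ for $i\in[q]$, and consider a cut matrix. Put each row belonging to $Z$ into a group of its own. Group the other rows according to the sets $Y_i$ that contain them. Treat the columns likewise.

This gives at most $(6+2^q)^2$ cells. Each cell is a single row, a single column, a submatrix of a block, or a zero matrix. By axioms 1 and 3 and tolerance of $P$, its measure is bounded by a constant depending only on $\mu$. Repeated use of axiom 2 gives the bound $f(q)$. ∎

Our reductions share one form of the saturation technique of Eiter and Gottlob [9]. A *specification* consists of:

- three disjoint sets of atoms, the *firm*, *fading* and *universal variables*;
- *constraints*, which are rules with empty head over the firm and fading variables;
- *tests*, which are arbitrary rules over the variables.

Its program contains the constraints and every test with a new atom $w$ added to the head. It also contains the following *frame rules*, where $\bar x$ and $\bar y$ are new atoms:

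- the rule $\leftarrow\neg w$;
- for every firm $x$, the rules $x\vee\bar x\leftarrow$ and $\leftarrow x,\bar x$;
- for every fading $y$, the rules $y\vee\bar y\leftarrow w$ and $\leftarrow y,\bar y$ and $w\leftarrow y$;
- for every universal $u$, the rule $u\leftarrow w$.

Let $U$ be the set of universal variables. A *guess* is a set $G$ of firm and fading variables that satisfies the constraints. Let $G^\circ$ be the set of its firm variables. A set $J\subseteq U$ *refutes* $G$ if $(G\cup U,\,G^\circ\cup J)$ fails no test.

**Lemma 2.** *The program of a specification is consistent iff some guess has no refutation.*

*Proof.* The models of the program correspond to the guesses. The model $M_G$ consists of $G$, $U$, $w$, and the atoms $\bar z$ for the firm and fading variables $z\notin G$.

Let $N\subseteq M_G$ be a model of the reduct. If $w\in N$, the frame rules force $N=M_G$. If $w\notin N$, they force $N$ to contain $G^\circ$ and no fading variable. Then $N\cap U$ refutes $G$.

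Conversely, let $J$ refute $G$. Obtain $N$ from $M_G$ by deleting $w$, the fading variables and $U\setminus J$. The pair $(M_G,N)$ fails no frame rule and no rule obtained from a test. A constraint failed by it would also be failed by $(M_G,M_G)$. Hence $M_G$ is not an answer set. ∎

Given $G$ and $J$, a variable has *value* 1 if it lies in $G\cup J$, and value 0 otherwise. A test is failed iff every entry of its row is failed according to the following table.

| variable | entry $0$ | entry $h$ | entry $p$ | entry $n$ |
|---|---|---|---|---|
| firm | always | value 0 | value 1 | value 0 |
| fading | always | always | never | value 0 |
| universal | always | value 0 | value 1 | never |

On fading variables, $h$ behaves like $0$. This allows us to separate $h$ from $n$, although classical logic does not distinguish them.

The *core* of a specification is the incidence graph of its constraints and tests, without the edges inside blocks. After deleting $w$, the frame rules form pieces of treewidth at most 2, each meeting the core in at most one vertex. So Lemma 1 applies whenever the core has treewidth at most 4.

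**Theorem 2.** *Let the cut measure $\mu$ tolerate $P$. Then $\mathrm{ASP}[\mu]$ is $\Sigma_2^P$-hard for some fixed $k$ if $P\in\mathcal P_\Sigma$, NP-hard for some fixed $k$ if $P\in\mathcal P_{NP}$, and W[1]-hard if $P\in\mathcal P_W$.*

*Proof.* We give four polynomial-time constructions. Lemmas 1 and 2 turn each of them into the required reduction.

**(a) The patterns $D_{0h}$ and $D_{0p}$.** We reduce from the validity of $\exists\vec x\,\forall\vec z\,\varphi$ with $\varphi$ in DNF, which is $\Sigma_2^P$-complete [21]. The variables $\vec x$ are firm and the variables $\vec z$ are universal. For each occurrence $o$ of a literal we add universal variables $a_o,b_o$. The tests are:

- $a_o\leftarrow v$ if the literal is $v$, and $a_o\vee v\leftarrow$ if it is $\neg v$;
- $b_o\leftarrow a_o$;
- for each term, the rule with empty head whose positive body consists of the $b_o$ of that term.

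The first two kinds of tests force $b_o$ when its literal is true, and allow $b_o$ to be false otherwise. So a guess has a refutation iff some assignment to $\vec z$ falsifies all terms.

The tests $b_o\leftarrow a_o$ form a $D_{0p}$-block with the columns $a_o$, and a $D_{0h}$-block with the columns $b_o$. With either choice of a single block, the core is a forest of subdivided stars.

**(b) The patterns $D_{0n}$ and $D_{hn}$.** We reduce from 3-SAT. Let the formula have $m$ clauses, and make its variables firm. For each occurrence $o$ of a literal $\ell$, add a fading variable $a_o$ and a constraint expressing $a_o\vee\ell$. Add universal variables $c_1,\dots,c_m$ and the test $\leftarrow c_1,\dots,c_m$.

For each occurrence $o$ in clause $j$, add the test $c_j\leftarrow\neg a_o$. If $P=D_{hn}$, also put all $a_{o'}$ with $o'\neq o$ into its head. By the table, these additional entries have no effect.

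A guess has no refutation iff every $c_j$ is forced, that is, iff every clause has an occurrence $o$ for which $a_o$ has value 0. By the constraints, such a guess exists iff the formula is satisfiable. The tests of the occurrences form one $P$-block with the columns $a_o$, and the core is a forest.

**Selectors and readers.** The other fourteen patterns will transmit an index. Write $P$ as $D_{\alpha\beta}$ or $T_{\alpha\beta}$, with the letters in the order listed before Theorem 1. The *kind* of $P$ is

- universal if $P$ is negation-free,
- fading if $P$ is $D_{nh}$ or $T_{nh}$,
- firm otherwise.

For variables of this kind, the table provides a value $e$ such that
$$\alpha\text{ is failed by }e\text{ but not by }1-e,\qquad\text{and }\beta\text{ is failed by }1-e.$$
Indeed, $e=1$ works if $\alpha=p$, and $e=0$ works in all other cases.

A *selector* for $[m]$ has variables $s_0,\dots,s_m$ and $a_i,a_i'$ for $i\in[m]$, all of the kind of $P$. Its clauses are written as negation-free tests if this kind is universal, and as constraints otherwise. The clauses $\neg s_0$, $s_m$ and $s_{i-1}\to s_i$ say that, for some *selected* $j\in[m]$, exactly the $s_i$ with $i\ge j$ are true.

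The values of $s_{i-1}$ and $s_i$ tell whether $i<j$, $i=j$ or $i>j$. Hence a constant number of clauses on $\{s_{i-1},s_i,a_i,a_i'\}$ can enforce the following.

- If $P$ is a diagonal, each of $a_i$ and $a'_i$ has value $e$ iff $i\ne j$.
- If $P$ is a triangle, $a_i$ has value $e$ iff $i\le j$, and $a'_i$ has value $e$ iff $i\ge j$.

The incidence graph of a selector has treewidth at most 4.

A *reader* of the selector has new universal variables $u_i,d_i$ for $i\in[m]$, and the tests
$$r_i:\ u_i\leftarrow\qquad\qquad r_i':\ d_i\leftarrow u_i .$$
We add selector variables to these tests so as to create two blocks. The rows $r_1,\dots,r_m$ and columns $a_1,\dots,a_m$, in this order, form $P(m)$. The rows $r'_m,\dots,r'_1$ and columns $a'_m,\dots,a'_1$, in this order, also form $P(m)$.

Suppose $j$ is selected. Then all block entries of $r_j$ and $r_j'$ are failed. Each $r_i$ with $i>j$, and each $r'_i$ with $i<j$, has an entry $\alpha$ at a variable of value $1-e$, and so is not failed. We obtain:

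> (∗) If no test of the reader is failed, then $d_j$ is true. Conversely, no test of the reader is failed if its true variables are exactly $u_1,\dots,u_j$ and $d_j$.

In the core, a reader consists of $m$ disjoint paths $r_i,u_i,r_i',d_i$, which have no edges to the selector.

**(c) The seven negation-free patterns of $\mathcal P_{NP}$.** We again reduce from 3-SAT. As in [15, 13], universal variables point to a clause. Let the clauses be $\ell_{j1}\vee\ell_{j2}\vee\ell_{j3}$ for $j\in[m]$, and make their variables firm. Take one selector for $[m]$ and three readers, with variables $d^1_j$, $d^2_j$ and $d^3_j$. Add the tests $\leftarrow d_j^i,\ell_{ji}$ for all $j\in[m]$ and $i\in[3]$.

By (∗), a guess has a refutation selecting $j$ iff it falsifies all three literals of clause $j$. So the guesses without refutation are the satisfying assignments. There are six blocks. The core consists of the selector and one subdivided star for each variable of the formula.

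**(d) The patterns of $\mathcal P_W$.** We reduce from the W[1]-complete problem Partitioned Clique [17]. It asks whether a graph with vertex classes $V_1,\dots,V_\kappa$ has a clique with one vertex in each class. We may assume that $\kappa\geq2$ and that any two classes are joined by an edge.

For each pair $\{i,j\}$, take a selector for the set of edges between $V_i$ and $V_j$. Give it two readers, with variables $d^i_{vv'}$ and $d^j_{vv'}$ for the edge $vv'$. With new universal variables $y_{v,j}$ and $c_i$, add the following tests:

- $y_{v,j}\leftarrow d^i_{vv'}$ for all $i\ne j$ and every edge $vv'$ with $v\in V_i$ and $v'\in V_j$;
- $c_i\leftarrow (y_{v,j})_{j\ne i}$ for all $i$ and $v\in V_i$;
- $\leftarrow c_1,\dots,c_\kappa$.

The selectors are now firm or fading, so a guess is a choice of one edge for each pair of classes. By (∗), the tests other than the last force $c_i$ if all selected edges at $V_i$ have the same end in $V_i$. They can be satisfied with every other $c_i$ false. Hence a guess has no refutation iff its edges form a clique.

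There are $2\kappa(\kappa-1)$ blocks, so the width is bounded by a computable function of $\kappa$. The core consists of the selectors and one tree. ∎

## 4 Reduct-Width

Each of the first three cases of Theorem 1 has a measure that covers it entirely. For the first case this is $\delta$. We now define the other two.

**Definition 3.** Let $S$ be a sign matrix.

- A *body matching* is a square submatrix with entries from $\{p,n\}$ on the diagonal and from $\{0,h\}$ elsewhere. Let $b(S)$ be the largest order of a body matching.
- Let $c(S)$ be the largest value of $\delta$ on a negation-free submatrix.
- Let $\nu(S)$ be the largest order of a square submatrix with entries from $\{h,p\}$ on the diagonal and $0$ elsewhere.

Put $\rho(S)=\max(b(S),c(S))$. We call the $\rho$-width *reduct-width*.

As in Example 1, $\rho$ and $\nu$ are cut measures. The measure $\rho$ tolerates exactly $\mathcal P_W$. Indeed, on these seven patterns $b\le2$ and $c\le1$, whereas $b$ is unbounded on $D_{0n}$ and $D_{hn}$, and $c$ is unbounded on the nine negation-free patterns. The measure $\nu$ tolerates exactly $\mathcal P_W\cup\mathcal P_{NP}$.

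**Example 2.** Fix $d\ge1$ and order the atoms as $a_1,a_2,\dots$. Suppose that every rule has an interval $\{a_i,\dots,a_j\}$ as its negative body, and that its head and positive body lie in $\{a_{j+1},\dots,a_{j+d}\}$. Place such a rule directly after $a_j$, and let the decomposition add atoms and rules one by one in this order.

For each prefix, one cut matrix has at most $d$ nonzero columns. The other has only the entries $0$ and $n$, and the sets of $n$-entries of its rows are nested. So the reduct-width is at most $3^d$. Up to duplicate rules, the incidence graphs of these programs include all convex bipartite graphs. Their clique-width is therefore unbounded [4].

A measure $\mu'$ *generalizes* $\mu$ if there is a computable $f$ with $\mu'(S)\le f(\mu(S))$ for all $S$. The next lemma rests on the fact that a matrix with many distinct rows contains a large diagonal or triangle. This fact is known [1], and the unsigned case is used in [8]. We include the short argument.

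**Lemma 3.** *Let $\mu$ be a cut measure.*

1. *If $\mu$ tolerates no pattern, then $\delta$ generalizes $\mu$.*
2. *If $\mu$ tolerates only patterns of $\mathcal P_W$, then $\rho$ generalizes $\mu$.*
3. *If $\mu$ tolerates no pattern of $\mathcal P_\Sigma$, then $\nu$ generalizes $\mu$.*

*Proof.* Let $\mu(S)\le k$. Compute $m\ge2$ such that $\mu(P(m))>k$ for every pattern $P$ that is not tolerated. By axiom 1, $S$ contains none of these $P(m)$. Below, "large" means larger than a suitable computable function of $m$.

By Ramsey's theorem, a large square matrix has a principal submatrix of order $2m$ with a single value $\alpha$ below the diagonal, a single value $\beta$ on it, and a single value $\gamma$ above it. If $\alpha\ne\gamma$, its even rows and odd columns form $T_{\alpha\gamma}(m)$. If $\alpha=\gamma\ne\beta$, it contains $D_{\alpha\beta}(m)$.

Now take a large set of pairwise distinct rows. Choose a column that is not constant on them, and a row whose entry there differs from a most frequent entry. Keep only the rows with that most frequent entry, which are at least a quarter of the set, and repeat. The chosen rows and columns form a large square matrix in which each diagonal entry differs from all entries below it. Hence $\alpha\ne\beta$ in the previous paragraph, and we find a pattern of order $m$. By transposition, the same holds for distinct columns. This proves (1).

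For (2), apply this argument to a negation-free submatrix. No negation-free pattern is tolerated, so $c(S)$ is bounded. In a large body matching, Ramsey's theorem gives $\alpha,\gamma\in\{0,h\}$ and $\beta\in\{p,n\}$. So it contains one of $T_{h0},D_{0p},D_{0n},D_{hp},D_{hn}$ with order $m$. None of these is tolerated, so $b(S)$ is bounded too.

For (3), if $\nu(S)\ge 2m$, then $S$ contains $D_{0h}(m)$ or $D_{0p}(m)$. ∎

We also need the signed form of a standard relation between cuts and clique-width (cf. [18]).

**Lemma 4.** *A decomposition of $\delta_L$-width at most $c$ can be turned into an $O(c)$-expression for $\mathrm{SINC}_L(\Pi)$ in polynomial time. Conversely, a $k$-expression yields a decomposition of $\delta_L$-width at most $4^k$.*

*Proof.* Group the atoms of $A_t$, and separately the rules of $R_t$, by their signed neighborhoods in $\mathrm{SINC}_L(\Pi)$ outside $A_t\cup R_t$. There are at most $2c$ classes, and we give each class one label.

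At an inner node, use disjoint sets of labels for the two children and take the union. A class of one child and a class of the other are either completely joined with one sign or not joined at all, so the missing edges can be inserted. The classes of the parent are unions of classes of the children, and are obtained by relabeling.

Conversely, use the parse tree of the expression. Equally labeled vertices have equal signed neighborhoods outside their subexpression. So a cut matrix has at most $k$ distinct rows or at most $k$ distinct columns, and hence at most $4^k$ of both. ∎

### 4.1 Algorithms

We begin with the test for minimality. It gives membership in NP, and it serves as a subroutine in the search for an answer set.

#### 4.1.1 Checking Minimality

**Lemma 5.** *Let $M\subseteq X\subseteq A$ and $Y\subseteq R$. Consider the question whether there is $N\subsetneq M$ such that $(M,N)$ fails no rule of $Y$ on $X$. Given a decomposition, it can be answered*

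1. *in time $|\Pi|^{O(k)}$ if the $\nu$-width is at most $k$, where $k\geq1$;*
2. *in time $2^{O(c)}|\Pi|^{O(1)}$ if $c(S)\le c$ for every cut matrix $S$.*

*Proof.* For each $a\in M$, we look for a suitable $N\subseteq M\setminus\{a\}$. A rule with $n(r)\cap M\ne\emptyset$ or $p(r)\cap X\not\subseteq M\setminus\{a\}$ cannot be failed on $X$, so we discard it. Restrict the remaining rules of $Y$ to the atoms of $M\setminus\{a\}$. The models of the resulting program are exactly the suitable sets $N$.

Its matrix is a negation-free submatrix of $S_\Pi$. Deleting leaves gives it a decomposition whose cut matrices are negation-free submatrices of the original ones. In case (1), the crossing edges of a node have no induced matching with more than $2k$ edges, and Proposition 2 applies. In case (2), the $\delta$-width is at most $c$, and Lemma 4 and Proposition 1 apply. ∎

#### 4.1.2 Finding an Answer Set

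Fix a decomposition and integers $b,c\ge1$ such that $b(S)\le b$ and $c(S)\le c$ for all cut matrices $S$.

The two bounds have different purposes. The first ensures that a candidate $M$ can behave in only polynomially many ways across a cut. The second ensures that, once this behavior is known, the subsets of $M$ can behave in only a bounded number of ways. We can then afford to record the set of all behaviors of these subsets.

For a cut matrix $S_\Pi[Y,X]$ and a set $M\subseteq X$, define
$$\mathrm{live}(M)=\{r\in Y\mid p(r)\cap X\subseteq M,\ n(r)\cap M=\emptyset\}.$$
Part (1) of the next lemma applies an argument of Sæther, Telle and Vatshelle [19] to rule bodies.

**Lemma 6.** *Let $S_\Pi[Y,X]$ be a cut matrix.*

1. *In time $|\Pi|^{O(b)}$ one can list at most $(|\Pi|+1)^b$ subsets of $Y$, among which is $\mathrm{live}(M)$ for every $M\subseteq X$.*
2. *For each $L\subseteq Y$ one can compute in polynomial time a partition of $L$ into at most $c$ classes with the following property. If $\mathrm{live}(M)=L$ and $N\subseteq M$, then the rules of $Y$ that $(M,N)$ fails on $X$ form a union of classes.*

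*Proof.* (1) Let $B(r)$ be the set of body literals of $r$ over $X$, and let $B(L)=\bigcup_{r\in L}B(r)$. For $L=\mathrm{live}(M)$, choose a minimal $L'\subseteq L$ with $B(L')=B(L)$. All literals of $B(L')$ are true in $M$, so
$$L=\{r\in Y\mid B(r)\subseteq B(L')\}.$$

By minimality, each $r\in L'$ has a literal in $B(r)$ that occurs in no other body of $L'$. The complementary literal is false in $M$, so it does not occur there either. The rules of $L'$ and the atoms of these literals therefore form a body matching, and $|L'|\le b$. It suffices to evaluate the displayed expression for every $L'\subseteq Y$ of size at most $b$.

(2) Let $X_L$ consist of the atoms of $X$ that occur in no negative body of $L$. The matrix $S_\Pi[L,X_L]$ is negation-free, so equality of its rows partitions $L$ into at most $c$ classes.

Suppose $\mathrm{live}(M)=L$. Then $N\subseteq M\subseteq X_L$, and every rule of $Y$ failed on $X$ belongs to $L$. A rule $r\in L$ satisfies $p(r)\cap X\subseteq X_L$. It is thus failed on $X$ iff $p(r)\cap X_L\subseteq N$ and $h(r)\cap X_L\cap N=\emptyset$. This depends only on the class of $r$. ∎

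Let $\mathcal U(L)$ be the family of all unions of classes of $L$. It has at most $2^c$ members and is closed under complementation within $L$.

At a node $t$ we use both cut matrices. For $M\subseteq A_t$, the set $\mathrm{live}(M)$ is a subset of $\bar R_t$. For $M'\subseteq\bar A_t$, the set $\mathrm{live}(M')$ is a subset of $R_t$. Let $\mathcal L_t$ be the list that Lemma 6 provides for the latter sets. As in [14, 2], we describe a candidate and its proper subsets separately.

**Definition 4.** Let $L\in\mathcal L_t$ and $M\subseteq A_t$. The *$L$-signature* of $M$ is the triple $(K,Q,\Gamma)$, where $K=\mathrm{live}(M)$ and $Q,\Gamma\subseteq\mathcal U(K)\times\mathcal U(L)$ are defined as follows.

- $(E,F)\in Q$ iff $(M,M)$ fails no rule of $E\cup F$ on $A_t$.
- $(E,F)\in\Gamma$ iff there is $N\subsetneq M$ such that $(M,N)$ fails no rule of $E\cup F$ on $A_t$.

**Lemma 7.** *Let $M'\subseteq\bar A_t$ and $L=\mathrm{live}(M')$. If $M_1,M_2\subseteq A_t$ have the same $L$-signature, then $M_1\cup M'$ is an answer set iff $M_2\cup M'$ is.*

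*Proof.* Let the signature be $(K,Q,\Gamma)$. Suppose that $N_1\subseteq M_1$ and $N'\subseteq M'$, and that $(M_1\cup M',N_1\cup N')$ fails no rule. We claim that there is $N_2\subseteq M_2$ such that $(M_2\cup M',N_2\cup N')$ fails no rule, and $N_2=M_2$ iff $N_1=M_1$.

Define
$$\begin{aligned}
E&=\{r\in K\mid (M_1,N_1)\text{ does not fail }r\text{ on }A_t\},\\
F&=\{r\in R_t\mid (M',N')\text{ fails }r\text{ on }\bar A_t\}.
\end{aligned}$$
By Lemma 6, $E\in\mathcal U(K)$ and $F\in\mathcal U(L)$. No rule is failed on both sides of the cut, so $(M_1,N_1)$ fails no rule of $E\cup F$ on $A_t$. Thus $(E,F)$ lies in $Q$ if $N_1=M_1$, and in $\Gamma$ otherwise. Since the signatures agree, there is $N_2\subseteq M_2$, with $N_2=M_2$ iff $N_1=M_1$, such that $(M_2,N_2)$ fails no rule of $E\cup F$ on $A_t$.

Let $r$ be a rule that $(M_2,N_2)$ fails on $A_t$. We check that $(M',N')$ does not fail it on $\bar A_t$.

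- If $r\in R_t$, this holds because $r\notin F$.
- If $r\in\bar R_t$, then $r\in K\setminus E$. So $(M_1,N_1)$ also fails $r$ on $A_t$, and by our assumption $r$ is not failed on $\bar A_t$.

This proves the claim. It shows that if $M_1\cup M'$ is a model, then so is $M_2\cup M'$. It also shows that if a proper subset of $M_1\cup M'$ is a model of the corresponding reduct, then the same holds for $M_2\cup M'$. The lemma follows by symmetry. ∎

**Theorem 3.** *Given a program $\Pi$, integers $b,c\ge1$, and a decomposition whose cut matrices satisfy $b(S)\le b$ and $c(S)\le c$, consistency can be decided in time $2^{2^{O(c)}}|\Pi|^{O(b)}$.*

*Proof.* Call a family of subsets of $A_t$ *sufficient* if the following holds for every $M'\subseteq\bar A_t$: whenever $M\cup M'$ is an answer set for some $M\subseteq A_t$, it is one for some $M$ in the family. We compute sufficient families bottom-up.

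At a leaf we take all subsets of $A_t$, of which there are at most two. At an inner node we first form all unions $M_1\cup M_2$, with one set from the family of each child. This family is sufficient, since the two parts of an answer set can be replaced one after the other.

We then prune it. For each $L\in\mathcal L_t$ and each $L$-signature that occurs, we keep one set with that signature. By Lemmas 6 and 7, the family remains sufficient. There are at most $(|\Pi|+1)^b$ choices for each of $L$ and $K$, and then at most $2^{4^c}$ for each of $Q$ and $\Gamma$. So at most
$$(|\Pi|+1)^{2b}\cdot 2^{2\cdot4^c}$$
sets are kept. By Lemma 5(2), each signature can be computed in time $2^{O(c)}|\Pi|^{O(1)}$.

The family at the root contains an answer set if there is one. We test each member for being a model, and for minimality by Lemma 5(2) with $X=A$ and $Y=R$. ∎

*Proof of Theorem 1.* The lower bounds are given by Theorem 2. For the upper bounds we apply Lemma 3.

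In case 1, the $\delta$-width of the given decomposition is bounded in terms of $k$, and we use Lemma 4 and Proposition 1. In case 2, its reduct-width is bounded, and we use Theorem 3. In case 3, its $\nu$-width is bounded, so we can guess a model and verify its minimality by Lemma 5(1). In case 4, membership in $\Sigma_2^P$ holds for all programs [9]. ∎

### 4.2 The Most General Measures and the Role of Signs

**Corollary 1.** *Let $\mu$ be a cut measure.*

1. *Unless FPT = W[1], $\mathrm{ASP}[\mu]$ is FPT iff $\delta$ generalizes $\mu$.*
2. *Unless P = NP, $\mathrm{ASP}[\mu]$ is in XP iff $\rho$ generalizes $\mu$.*
3. *Unless NP = $\Sigma_2^P$, $\mathrm{ASP}[\mu]$ is in NP for every fixed $k$ iff $\nu$ generalizes $\mu$.*

*Proof.* If $\mu'$ generalizes $\mu$, then every pattern tolerated by $\mu$ is tolerated by $\mu'$. The three upper bounds therefore follow from Theorem 1.

Conversely, under the respective assumption, the stated upper bound places $\mu$ in case 1, in cases 1–2, or in cases 1–3 of Theorem 1. For the first statement we use that FPT ≠ W[1] implies P ≠ NP. Now apply Lemma 3. ∎

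So the FPT result of [2] cannot be extended to any strictly more general cut measure, unless FPT = W[1].

To classify a particular parameter, it suffices to evaluate it on the 18 patterns. For instance, $\delta_L$ tolerates exactly the patterns whose two letters both lie in $L$. The table lists some outcomes, where completeness refers to a sufficiently large fixed width. By Lemma 4, the rows on clique-width also hold when an expression is given in place of a decomposition.

| Parameter | Tolerated patterns | Consistency |
|---|---|---|
| incidence treewidth; signed clique-width | none | FPT [12, 2] |
| clique-width of $\mathrm{SINC}_{\{p,n\}}$ | $D_{np},D_{pn},T_{np}$ | in XP; W[1]-hard [2] |
| reduct-width | $\mathcal P_W$ | in XP; W[1]-hard |
| clique-width of $\mathrm{SINC}_{\{h,n\}}$ | $D_{nh},D_{hn},T_{nh}$ | NP-complete |
| clique-width of $\mathrm{SINC}_{\{h,p\}}$ | $D_{hp},D_{ph},T_{hp}$ | NP-complete |
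| clique-width of $\mathrm{INC}$ | the nine without the letter $0$ | NP-complete |
| mim-width of $\mathrm{INC}$ | all but $D_{0h},D_{0p},D_{0n}$ | NP-complete |
| treewidth of $\mathrm{INC}$ without head edges | $D_{0h},D_{h0},T_{h0}$ | $\Sigma_2^P$-complete |

The fourth and sixth rows answer the two questions of [2]. The sixth is the ASP counterpart of the hardness result of [15], whereas SAT is W[1]-hard and in XP for this parameter [16, 20]. In the fourth row, the single pattern $D_{hn}$ is responsible for NP-hardness. Exchanging its two letters gives a pattern that permits polynomial time.

## 5 Conclusion

We have classified the consistency problem for disjunctive programs, with a given decomposition, under every cut measure. Eighteen patterns of signs determine which of four complexities arises. Under the usual assumptions, signed clique-width is the limit of fixed-parameter tractability among these measures, and reduct-width is the limit of polynomial time.

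We have not addressed how to find decompositions of small reduct-width. For programs consisting only of constraints with negative bodies, this already amounts to approximating mim-width. It would be useful to identify encodings that, like those of Example 2, come with a decomposition. Our reductions also rely on disjunctive saturation, so they do not determine the corresponding classifications for normal or head-cycle-free programs.

## References

[1] R. P. Anstee and L. Lu. Unavoidable multicoloured families of configurations. arXiv preprint, 2014.

[2] B. Bliem, S. Ordyniak and S. Woltran. Clique-width and directed width measures for answer-set programming. ECAI 2016. arXiv:1606.09449.

[3] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25, 1996.

[4] A. Brandstädt and V. V. Lozin. On the linear structure and clique-width of bipartite permutation graphs. *Ars Combin.* 67, 2003.

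[5] G. Brewka, T. Eiter and M. Truszczyński. Answer set programming at a glance. *Commun. ACM* 54, 2011.

[6] F. Capelli and S. Mengel. Knowledge compilation, width and quantification. arXiv:1807.04263, 2018.

[7] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.

[8] E. Eiben, R. Ganian, T. Hamm, L. Jaffke and O. Kwon. A unifying framework for characterizing and computing width measures. ITCS 2022. arXiv:2109.14610.

[9] T. Eiter and G. Gottlob. On the computational cost of disjunctive logic programming: propositional case. *Ann. Math. Artif. Intell.* 15, 1995.

[10] E. Fischer, J. A. Makowsky and E. V. Ravve. Counting truth assignments of formulas of bounded tree-width or clique-width. *Discrete Appl. Math.* 156, 2008.

[11] M. Gelfond and V. Lifschitz. Classical negation in logic programs and disjunctive databases. *New Gener. Comput.* 9, 1991.

[12] G. Gottlob, R. Pichler and F. Wei. Bounded treewidth as a key to tractability of knowledge representation and reasoning. *Artif. Intell.* 174, 2010.

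[13] M. Hecher and R. Kiesel. On the structural hardness of answer set programming: can structure efficiently confine the power of disjunctions? AAAI 2024. arXiv:2402.03539.

[14] M. Jakl, R. Pichler and S. Woltran. Answer-set programming with bounded treewidth. IJCAI 2009.

[15] M. Lampis and V. Mitsou. Treewidth with a quantifier alternation revisited. IPEC 2017.

[16] S. Ordyniak, D. Paulusma and S. Szeider. Satisfiability of acyclic and almost acyclic CNF formulas. *Theor. Comput. Sci.* 481, 2013.

[17] K. Pietrzak. On the parameterized complexity of the fixed alphabet shortest common supersequence and longest common subsequence problems. *J. Comput. Syst. Sci.* 67, 2003.

[18] M. Rao. Clique-width of graphs defined by one-vertex extensions. *Discrete Math.* 308, 2008.

[19] S. H. Sæther, J. A. Telle and M. Vatshelle. Solving #SAT and MaxSAT by dynamic programming. *J. Artif. Intell. Res.* 54, 2015.

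[20] F. Slivovsky and S. Szeider. Model counting for formulas of bounded clique-width. ISAAC 2013.

[21] L. J. Stockmeyer. The polynomial-time hierarchy. *Theor. Comput. Sci.* 3, 1976.

[22] M. Truszczyński. Trichotomy and dichotomy results on the complexity of reasoning with disjunctive logic programs. *Theory Pract. Log. Program.* 11, 2011.

[23] M. Vatshelle. *New Width Parameters of Graphs*. PhD thesis, University of Bergen, 2012.
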